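# An Asymptotically Sharp Two-Thirds Bound for Hamiltonian Tuning of Decoherence Rates in Weakly Coupled Quasilinear Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the averaged two-point commutators of a $d$-level open quantum system with vacuum input fields can be made to decay by choosing a time-independent Hamiltonian, when the system-field coupling is given. The rate cannot exceed the mean of the $d^2-1$ relaxation rates, which depends only on the coupling. We show that, in the weak-coupling limit, the fraction of this mean which can be guaranteed for every coupling tends to exactly $2/3$ as $d\to\infty$. The matching example is a coupling through a rank-two projection, for which no Hamiltonian attains the mean in this limit once $d\geqslant 6$. For a large plant and a $q$-level controller ($q\geqslant2$) without field coupling, with all energy parameters adjustable, the corresponding fraction is $q/(q+1)$. For a fixed plant and a growing controller of this kind, we find the limit of the optimal rate at every coupling strength. The upper bound is specific to weak coupling: for the same projection, Hamiltonians tuned to the coupling strength reach the fraction $8/11$ along a sequence of dimensions.

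## 1. Introduction

An open quantum system forgets its initial condition through its interaction with external fields. The coupling to the fields is usually dictated by the hardware, while the Hamiltonian is easier to modify. The Hamiltonian produces no dissipation, but it can move dissipation from fast modes to slow ones. This is useful when the system has to be reset or driven to its invariant state.

Vladimirov and Petersen [18] study finite-level systems governed by quasilinear Hudson-Parthasarathy equations [8]. They measure decoherence by the Lyapunov exponent of the two-point commutation relations and compute its weak-coupling asymptotics. In [18, Section 9], they propose to meet specifications on this exponent by tuning the direct energy coupling between a plant and a controller. Which specifications can be met is left open.

One restriction is immediate. The trace of the dynamics matrix does not depend on the Hamiltonian, so the slowest decay rate is at most a fixed mean rate. For classical linear systems this is the only restriction: adding a large antisymmetric matrix equalises all the rates in the limit [5] (see [13] for diffusions). However, Hamiltonians of a $d$-level system provide only an $n$-dimensional space of antisymmetric matrices of order $n=d^2-1$. This space contains all of them only when $d=2$.

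The present paper determines the cost of this constraint. For large $d$, every coupling admits a Hamiltonian which attains $2/3-o(1)$ of the mean rate, uniformly in the coupling and the number of field channels. In the weak-coupling formulation of [18], where the Hamiltonian is fixed before the coupling strength tends to zero, the constant $2/3$ cannot be improved. At arbitrary coupling strength and in every dimension, the optimal rate is determined up to a universal factor. We also obtain sharp limits for plant-controller interconnections.

The closest work known to us is that of Li and Lu [14]. They show that a Hamiltonian can enlarge the spectral gap of a dissipator with detailed balance, and identify the limit for large Hamiltonians. They ask for the optimal gap over Hamiltonians commuting with the invariant state. If that state is maximally mixed, the constraint is void, and Corollary 6.2 gives the optimal value up to a universal factor. The complementary problem of optimising the dissipator is treated in [4], and the trace bound of [16] concerns the fastest rate. We know of no earlier dimension-free guarantee for the slowest rate with an arbitrary prescribed coupling.

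Several tools are borrowed. The reduction to a classical Markov chain goes back to Davies [6]; see also [1, 17]. The upper bound uses Hersch's balancing of test functions, as in [3], with Forster's transform [7], and the chain to which it is applied is related to the Berezin transform [9]. The frames of Section 5 are nonuniform versions of the weighted designs in [2]. The comparison of a random matrix with an integral operator follows the idea of [12]. The number $2/3$ is familiar as the optimal fidelity of measuring and re-preparing a qubit [15].

The paper is organised as follows. Section 2 specifies the systems and the trace bound. Section 3 describes the weak-coupling rates. Section 4 establishes the upper bound for projection couplings. Section 5 constructs frames with a contraction property. Section 6 converts them into Hamiltonians and proves the main result. Section 7 treats interconnections. Section 8 gives an example beyond the weak-coupling formulation. Section 9 provides concluding remarks.

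## 2. Finite-level quasilinear system and the trace bound

Let $d\geqslant2$ and $n:=d^2-1$. The system variables $X=(X_k)_{1\leqslant k\leqslant n}$ are initially traceless Hermitian matrices of order $d$ with $\mathrm{Tr}(X_jX_k)=d\delta_{jk}$. The Hamiltonian and the vector of coupling operators are
$$
H=E^{\rm T}X,\qquad L=\epsilon\mathsf MX,
$$
where $E\in\mathbb R^n$ is adjustable, $\mathsf M\in\mathbb R^{m\times n}\setminus\{0\}$ is given, $m$ is even, and $\epsilon>0$. A constant term in $L$ would only shift $E$ and is omitted. For an $m$-channel quantum Wiener process $W$ in the vacuum state, [18, Sections 3, 4] gives
$$
{\rm d}X=(A_\epsilon X+b_\epsilon){\rm d}t+B_\epsilon(X){\rm d}W,\qquad
\mathbf E[X(t),X(0)^{\rm T}]={\rm e}^{tA_\epsilon}\,\mathbf E[X(0),X(0)^{\rm T}].
$$
Let $\sigma(\cdot)$ denote the largest real part of an eigenvalue. As the initial system state varies, the columns of $\mathbf E[X(0),X(0)^{\rm T}]$ span $\mathbb C^n$, because no nonzero traceless matrix commutes with all the $X_k(0)$. Hence $-\sigma(A_\epsilon)$ is the decay rate of the averaged commutators for the worst initial state.

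Put $C_k:=(\mathsf MX(0))_k+i(\mathsf MX(0))_{k+m/2}$ for $k\leqslant m/2$. These matrices are traceless, and every finite family of traceless matrices arises in this way. Define
$$
\Phi(\xi):=\sum_kC_k\xi C_k^*,\qquad R:=\sum_kC_k^*C_k,\qquad
\mathcal D(\xi):=\Phi(\xi)-\tfrac12(R\xi+\xi R).
$$
Then $A_\epsilon$ represents the generator $-i[H,\cdot]+\epsilon^2\mathcal D$ of the density matrix evolution, restricted to traceless matrices. Its trace is $-\epsilon^2d\,\mathrm{Tr}R$, so that
$$
\Gamma_*:=\sup_H\big(-\epsilon^{-2}\sigma(A_\epsilon)\big)\leqslant
\bar\gamma:=\frac{d\,\mathrm{Tr}R}{d^2-1}. \tag{1}
$$
The supremum does not depend on $\epsilon$, since $H$ can be rescaled.

Throughout, $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

## 3. Decay rates in a weak-coupling formulation

For $d\geqslant3$, zero is a multiple eigenvalue of $A_0$, so the expansion for simple eigenvalues in [18, Section 6] has to be replaced by the following fact [11, Chapter II, Section 2.3]. If $T_0$ is diagonalisable, the eigenvalues of $T_0+sT_1$ are $\lambda+s\nu+o(s)$ as $s\to0$. Here $\lambda$ runs over the eigenvalues of $T_0$, and $\nu$ runs over those of the compression of $T_1$ by the spectral projection for $\lambda$.

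Since $A_0$ is antisymmetric, the limit
$$
\gamma(H):=-\lim_{\epsilon\to0+}\epsilon^{-2}\sigma(A_\epsilon)
$$
exists. The optimal weak-coupling rate $\gamma_*:=\sup_H\gamma(H)$ satisfies $\gamma_*\leqslant\Gamma_*\leqslant\bar\gamma$.

Call $H$ *nonresonant* if the differences $h_j-h_k$ of its eigenvalues, with $j\ne k$, are nonzero and pairwise different. Every orthonormal basis $f=(f_1,\dots,f_d)$ is the eigenbasis of such a Hamiltonian: take $h_j=2^j$, up to a common shift. With $f$ we associate
$$
S_{jk}:=f_j^*\Phi(f_kf_k^*)f_j,\qquad s_k:=\sum_jS_{jk}=f_k^*Rf_k,\qquad Q:=S-\mathrm{diag}(s_k).
$$
The matrix $Q$ generates a Markov chain. Let $Q_0$ be its restriction to the vectors with zero sum.

**Lemma 3.1.** *Let $f$ be an orthonormal eigenbasis of $H$.*

*(i) If $H$ is nonresonant, then $\gamma(H)$ is a continuous function of $f$ and $\mathcal D$ alone, which we denote by $\gamma(f)$, and*
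$$
\gamma(f)\geqslant\min\big\{-\sigma(Q_0),\ \min_j(-Q_{jj})\big\}. \tag{2}
$$

*(ii) If the $C_k$ are Hermitian, then $Q$ is symmetric and $\gamma(H)\leqslant-\sigma(Q_0)$, whether or not $H$ is nonresonant.* □

*Proof.* In case (i), the eigenspaces of $[H,\cdot]$ are the space of traceless diagonal matrices and the lines spanned by $f_jf_k^*$, $j\neq k$. The compressions of $\mathcal D$ are $Q_0$ and the scalars
$$
\nu_{jk}=\sum_l(f_j^*C_lf_j)\overline{(f_k^*C_lf_k)}-\tfrac12(s_j+s_k).
$$
These satisfy $\mathrm{Re}\,\nu_{jk}\leqslant\frac12(Q_{jj}+Q_{kk})$, which gives (2).

In case (ii), $\mathcal D$ is self-adjoint for the Frobenius inner product. The kernel of $[H,\cdot]$ contains the traceless diagonal matrices. By the Rayleigh principle, the compression of $\mathcal D$ to this kernel has an eigenvalue which is at least $\sigma(Q_0)$. ∎

For the Pauli matrices ($d=2$), the trace bound is attained. Write $A_\epsilon=A_0+\epsilon^2\mathsf A$ and choose a unit vector $E$ with $E^{\rm T}\mathsf AE=\frac13\mathrm{Tr}\,\mathsf A$, which is possible by the intermediate value theorem. The mode along $E$ then has the rate $\bar\gamma$. So do the other two modes, since they are complex conjugate and the three rates add up to $3\bar\gamma$.

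## 4. An upper bound for projection couplings

Let $P$ be an orthogonal projection of rank $q$, and consider the single coupling matrix $C=P-\frac qdI$. Then
$$
\mathcal D(\xi)=P\xi P-\tfrac12(P\xi+\xi P),\qquad \bar\gamma=\frac{q(d-q)}{d^2-1}. \tag{3}
$$

**Theorem 4.1.** *If $2\leqslant q<d$, then, for the coupling (3) and every Hamiltonian $H$,*
$$
\gamma(H)\leqslant\frac{q^2}{(q+1)d}=\frac q{q+1}\cdot\frac{d^2-1}{d(d-q)}\,\bar\gamma .
$$
*In particular, $\gamma_*<\bar\gamma$ for $q=2$ and all $d\geqslant6$.* □

*Proof.* By Lemma 3.1(ii), it suffices to bound $\lambda:=-\sigma(Q_0)$ for every basis $f$. Regard $v_j:=Pf_j$ as vectors in $\mathbb C^q$, so that $\sum_jv_jv_j^*=I_q$ and $Q_{jk}=|v_j^*v_k|^2-\delta_{jk}|v_j|^2$. For any vectors $x_1,\dots,x_d$ with zero sum in a Euclidean space, the Rayleigh principle gives
$$
\lambda\sum_j|x_j|^2\leqslant\sum_j|v_j|^2|x_j|^2-\sum_{j,k}|v_j^*v_k|^2\langle x_j,x_k\rangle. \tag{4}
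$$
Since $\lambda$ is continuous in $f$, we may assume that any $q$ of the $v_j$ are linearly independent. Such bases are dense, because the relevant determinants are nonzero real analytic functions on the unitary group.

We first balance the vectors by minimising $\prod_jv_j^*Tv_j$ over $T\succ0$ with $\det T=1$. By linear independence and compactness, there is $c>0$ such that, for any $i$-dimensional subspace of $\mathbb C^q$, at most $q-i$ of the $v_j$ have a projection onto it of squared length below $c$. If $t_1\geqslant\dots\geqslant t_q$ are the eigenvalues of $T$, then at least $d-q+i$ factors of the product are at least $ct_i$. The product is therefore at least $c^dt_1^{d-q}$, and a minimiser $T$ exists.

Stationarity along $T^{1/2}{\rm e}^{s\xi}T^{1/2}$, for traceless Hermitian $\xi$, shows that the matrices
$$
x_j:=\frac{\Lambda(v_jv_j^*)}{v_j^*Tv_j},\qquad\text{where}\quad
\Lambda(\xi):=T^{1/2}\xi T^{1/2}-\frac{\mathrm{Tr}(T\xi)}qI_q,
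$$
have zero sum. Each $x_j$ is a rank-one projection minus $I_q/q$, so $\|x_j\|_{\rm F}^2=1-1/q$.

Now let $Y(\xi):=\sum_j(v_j^*\xi v_j)x_j$. Both $Y$ and $\Lambda$ are operators on the Euclidean space of Hermitian matrices of order $q$. The double sum in (4) equals $\|Y\|_{\rm F}^2$, while
$$
\langle Y,\Lambda\rangle_{\rm F}=\sum_j\langle x_j,\Lambda(v_jv_j^*)\rangle_{\rm F}=\Big(1-\frac1q\Big)\mathrm{Tr}\,T,
$$
$$
\|\Lambda\|_{\rm F}^2=(\mathrm{Tr}\,T)^2-\frac1q\mathrm{Tr}(T^2)\leqslant\Big(1-\frac1{q^2}\Big)(\mathrm{Tr}\,T)^2 .
$$
The Cauchy-Schwarz inequality yields $\|Y\|_{\rm F}^2\geqslant\frac{q-1}{q+1}$. Since $\sum_j|v_j|^2=q$, the relation (4) becomes
$$
\lambda d\,\frac{q-1}q\leqslant q-1-\frac{q-1}{q+1},
$$
which is the asserted bound. For $q=2$, the bound is below $\bar\gamma$ when $d^2-6d+2>0$, which holds for $d\geqslant6$. ∎

## 5. A contraction estimate for weighted frames

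In view of (2), a good eigenbasis should have nearly equal exit rates, and its chain should lose memory at each jump. We prepare such a basis on the leading eigenvectors of $R$. The following inequality is the source of the constant $2/3$ in the lower bound.

**Lemma 5.1.** *Let $p_1\geqslant\dots\geqslant p_k>0$ have sum $\tau$, and let $u:=(\sqrt{p_a})_{1\leqslant a\leqslant k}$. Then*
$$
\mathrm{diag}(p_a)-uu^{\rm T}\preccurlyeq\min(p_1,\tau/2)\,I_k.
$$
□

*Proof.* The bound $p_1$ is clear, so we may assume that $\tau=1$ and $p_1>1/2$. Split $z=(z_1,z')$ and $u=(\sqrt{p_1},u')$, and put $y:=|u'^{\rm T}z'|$. Then $y^2\leqslant(1-p_1)|z'|^2$, and the quadratic form of the matrix at $z$ is at most
$$
\begin{aligned}
2\sqrt{p_1}|z_1|y-y^2+(1-p_1)|z'|^2
&\leqslant\tfrac12|z_1|^2+(2p_1-1)y^2+(1-p_1)|z'|^2\\
&\leqslant\tfrac12|z_1|^2+2p_1(1-p_1)|z'|^2\leqslant\tfrac12|z|^2.
\end{aligned}
$$
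∎

Normalise $\mathrm{Tr}R=1$ and choose coordinates in which $R=\mathrm{diag}(p_1,\dots,p_d)$ with $p_1\geqslant\dots\geqslant p_d$. Put $\theta:=\min(p_1,1/2)$. Fix $\delta\in(0,1/2)$ and an integer $\ell\geqslant2$, and set
$$
r:=\lfloor d^{1/(16\ell)}\rfloor .
$$
Until the end of the proof of Theorem 6.1, $d$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$, $\ell$ and the order of a moment, but are uniform in the coupling and in $m$.

Let $r_0\leqslant1/\delta$ be the number of eigenvalues $p_a\geqslant\delta$, let $\tau$ be their sum, and let $\Pi$ project onto the first $r_0$ coordinates. Put
$$
\lambda:=\frac\theta{\theta+\tau},\qquad Z:=I-\lambda\Pi,
$$
with $\lambda:=0$ if $r_0=0$. When $r_0\geqslant1$, we have $\delta/2\leqslant\lambda\leqslant1/2$ and
$$
\lambda\tau=(1-\lambda)\theta\leqslant\frac\theta{1+\theta}. \tag{5}
$$

We construct $x_1,\dots,x_d\in\mathbb C^r$ in groups of sizes $d_b:=\lfloor d\lambda p_b/\tau\rfloor$ for $1\leqslant b\leqslant r_0$, and $d_0:=d-\sum_{b\geqslant1}d_b$. All these sizes are of order $d$. The $j$th vector of group $b$ has the $a$th entry
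$$
\sqrt{\alpha_{ab}}\,\exp(2\pi ij\beta_a/d_b),\qquad \beta_a:=2ra^2+a .
$$
For $a>r_0$, we take $\alpha_{ab}:=1$. For $a\leqslant r_0$, we take $\alpha_{a0}:=(1-\lambda)d/d_0$ and $\alpha_{aa}:=\lambda d/d_a$, with $\alpha_{ab}:=0$ for the other $b$.

The $\beta_a$ are distinct and at most $3r^3=o(d)$. Summation over each group therefore gives
$$
\frac1d\sum_jx_jx_j^*=I_r,\qquad |x_j|^2=O(r),\qquad
\sum_{a\leqslant r}p_a|x_{j,a}|^2=\sum_{a\leqslant r}p_a+O(1/d). \tag{6}
$$

Define a random vector $g:=x\oplus y\in\mathbb C^d$, where $x$ is uniform on $x_1,\dots,x_d$ and $y\in\mathbb C^{d-r}$ is an independent standard complex Gaussian vector. Then $\mathbb E(gg^*)=I$. Let
$$
\mathcal M(\xi):=\mathbb E\big[(g^*\xi g)(gg^*-Z)\big],\qquad
\varrho:=\frac\theta{1+\theta}+4\sqrt\delta,\qquad K:=\frac4\delta .
$$

**Lemma 5.2.** *For all sufficiently large $d$ and all Hermitian $\xi$,*
$$
\|\Phi(\mathcal M(\xi))\|_1\leqslant\varrho\|\xi\|_1,\qquad
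\mathbb E(g^*\xi g)^2\leqslant K\|\xi\|_1^2 .
$$
□

*Proof.* An equality $\beta_a+\beta_e=\beta_b+\beta_c$ forces $a+e=b+c$ (by reduction modulo $2r$) and then $a^2+e^2=b^2+c^2$. Hence $\{a,e\}=\{b,c\}$. Together with the circular symmetry of $y$, this shows that $\mathbb E(g_ag_e\bar g_b\bar g_c)$ vanishes unless $\{a,e\}=\{b,c\}$.

With $\mu_{ab}:=\mathbb E(|g_a|^2|g_b|^2)$, the matrix $\mathbb E[(g^*\xi g)gg^*]$ thus has off-diagonal entries $\mu_{ab}\xi_{ab}$ and diagonal entries $\sum_c\mu_{ac}\xi_{cc}$. Here
$$
\mu_{ab}=1-\lambda+\delta_{ab}\,\lambda\tau/p_a+O(1/d)\quad(a,b\leqslant r_0),
\qquad \mu_{aa}=2\quad(a>r),
$$
and all other $\mu_{ab}$ equal $1$. For a unit vector $\psi$, it follows that $\mathbb E|g^*\psi|^4\leqslant2\max\mu_{ab}\leqslant K$. The second assertion follows by the spectral decomposition of $\xi$ and Minkowski's inequality.

Up to an error of trace norm $O(1/d)\|\xi\|_1$, the same formulas give
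$$
R^{1/2}\mathcal M(\xi)R^{1/2}=G\odot(\Pi\xi\Pi)+\lambda\,\mathrm{Tr}((I-\Pi)\xi)\,R\Pi
+R^{1/2}\Big(\xi-\Pi\xi\Pi-\sum_{r_0<a\leqslant r}\xi_{aa}e_ae_a^*\Big)R^{1/2}. \tag{7}
$$
Here $e_a$ are the coordinate vectors, $\odot$ is the entrywise product on the leading block, and
$$
G:=\lambda\tau I_{r_0}-(1-\lambda)\big(\mathrm{diag}(p_a)_{a\leqslant r_0}-uu^{\rm T}\big),\qquad u:=(\sqrt{p_a})_{a\leqslant r_0}.
$$
By Lemma 5.1 and (5), $G\succcurlyeq0$, and its diagonal entries equal $\lambda\tau$. By the Schur product theorem, the first two terms of (7) form a positive map of $\xi$. This map multiplies the trace by $\lambda\tau$, so the trace norm of these terms is at most $\lambda\tau\|\xi\|_1$.

The third term has trace norm at most $3\sqrt\delta\|\xi\|_1$, because $\xi-\Pi\xi\Pi=(I-\Pi)\xi+\Pi\xi(I-\Pi)$ and $\|R^{1/2}(I-\Pi)\|\leqslant\sqrt\delta$.

Finally, $C_k=V_kR^{1/2}$ for matrices $V_k$ with $\sum_kV_k^*V_k\preccurlyeq I$. Therefore $\|\Phi(\zeta)\|_1\leqslant\|R^{1/2}\zeta R^{1/2}\|_1$ for Hermitian $\zeta$, and the first assertion follows from (5). ∎

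## 6. Attainable decay rates

The attainable fraction of $\bar\gamma$ depends on how concentrated the coupling is, as measured by
$$
\kappa:=\|R\|/\mathrm{Tr}R\in(0,1].
$$

**Theorem 6.1.** *There is a sequence $\eta_d\to0$, depending only on $d$, such that every nonzero coupling of a $d$-level system admits a nonresonant Hamiltonian $H$ with*
$$
\gamma(H)\geqslant\Big(\frac1{1+\min(\kappa,1/2)}-\eta_d\Big)\bar\gamma .
$$
□

*Proof.* We keep the notation of Section 5, so that $\theta=\min(\kappa,1/2)$ and $\bar\gamma=(1+o(1))/d$.

*Step 1: a random basis.* By (6), the matrix $[x_1\ \dots\ x_d]/\sqrt d$ has orthonormal rows. Complete it to a unitary matrix by a lower block $[u_1\ \dots\ u_d]$. Let $U$ be a Haar distributed unitary matrix of order $d-r$, and put
$$
g_j:=x_j\oplus\sqrt d\,Uu_j,\qquad f_j:=g_j/\sqrt d .
$$
The $f_j$ form an orthonormal basis. Define
$$
\varphi(g,h):=g^*\Phi(hh^*-Z)g,\qquad
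F:=\frac1d\big(\varphi(g_j,g_k)\big)_{j,k},\qquad D:=\mathrm{diag}(ds_j-1).
$$
The matrix $dS-F$ has identical columns and so annihilates vectors with zero sum. Thus $dQ_0$ is a restriction of $F-D-I$, and
$$
-d\sigma(Q_0)\geqslant1-\mathbf r(F-D), \tag{8}
$$
where $\mathbf r$ is the spectral radius.

*Step 2: the model with independent vectors.* Let $g,g',h$ be independent copies of the random vector of Section 5. Define $\varphi_1:=\varphi$ and
$$
\varphi_{i+1}(g,h):=\mathbb E_{g'}\big[\varphi(g,g')\varphi_i(g',h)\big].
$$
By induction, $\varphi_i(g,h)=g^*\xi_ig$ with $\xi_i=(\Phi\circ\mathcal M)^{i-1}(\Phi(hh^*-Z))$. Since $\|\xi_1\|_1\leqslant h^*Rh+1$, Lemma 5.2 implies
$$
\mathbb E\,\varphi_i(g,h)^2\leqslant4K^2\varrho^{2i-2}. \tag{9}
$$

*Step 3: comparison of finitely many columns.* Fix distinct indices $j_1,\dots,j_\nu$ with $\nu\leqslant2\ell$. The Gram matrix of $u_{j_1},\dots,u_{j_\nu}$ is $\Sigma=I_\nu+O(r/d)$. If $Y=[y_1\ \dots\ y_\nu]$ is a standard complex Gaussian matrix with $d-r$ rows, then $\sqrt d\,[Uu_{j_1}\ \dots\ Uu_{j_\nu}]$ has the same law as
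$$
Y(I_\nu+\Delta),\qquad \Delta:=(Y^*Y/d)^{-1/2}\Sigma^{1/2}-I_\nu . \tag{10}
$$
We use this representation below. For every fixed $N<\infty$, we have $\Delta=O(d^{-1/2})$ in $L^N$. Indeed, $Y^*Y/d-I_\nu$ has this size. Also, $(Y^*Y/d)^{-1}$ has bounded moments, since the diagonal entries of $(Y^*Y)^{-1}$ are reciprocals of gamma variables of shape $d-r-\nu+1$.

Write $\varphi(g,h)=|T(g,h)|^2-|T_0(g)|^2$, where
$$
T(g,h):=(g^*C_kh)_k,\qquad T_0(g):=(Z^{1/2}C_k^*g)_k.
$$
Suppose each argument is one of the vectors $x_j\oplus0$ or $0\oplus y_a$. Then $\mathbb E|T|^2$ and $\mathbb E|T_0|^2$ are $O(r^2)$. This is immediate from $\sum_k\|C_k\|_{\rm F}^2=1$ and (6), unless both arguments of $T$ are the same Gaussian vector. In that case,
$$
\mathbb E|T|^2=\sum_k\big(|\mathrm{Tr}\,C_k'|^2+\|C_k'\|_{\rm F}^2\big)\leqslant r+1,
$$
where $C_k'$ is the lower diagonal block of $C_k$. The inequality holds because $\mathrm{Tr}\,C_k'$ is minus the trace of the upper block, which has order $r$.

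All $L^N$-norms, $1\leqslant N<\infty$, of a polynomial in Gaussian variables are equivalent, with constants depending only on $N$ and the degree [10, Chapter 5]. Applied to $|T|^2$ and $|T_0|^2$, this shows that $T$ and $T_0$ are $O(r)$ in every $L^N$.

Put $\hat g_a:=x_{j_a}\oplus y_a$. Expanding (10) and applying Hölder's inequality, we obtain, in every $L^N$ and for all $a,b$ (including $a=b$),
$$
\varphi(\hat g_a,\hat g_b)=O(r^2),\qquad
\varphi(g_{j_a},g_{j_b})-\varphi(\hat g_a,\hat g_b)=O(r^2d^{-1/2}),\qquad
T(g_j,g_j)=O(r). \tag{11}
$$

*Step 4: estimates for the basis.* For $1\leqslant i\leqslant\ell$, the quantity $\|F^i\|_{\rm F}^2$ is an average, over $2i$ indices, of a product of $2i$ values of $\varphi$. These values are taken along two paths with common endpoints.

When the indices are distinct, (11) allows us to replace the lower parts of the vectors by independent Gaussian vectors, at a cost $O(r^{4\ell}d^{-1/2})$ in expectation. The remaining index tuples form a fraction $O(1/d)$, and their expected products are $O(r^{4\ell})$ in both models. The full average in the independent model is $\mathbb E\,\varphi_i(g,h)^2$. By (9) and the choice of $r$,
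$$
\mathbb E\|F^i\|_{\rm F}^2\leqslant4K^2\varrho^{2i-2}+O(d^{-1/4}). \tag{12}
$$

Next, $ds_j=g_j^*Rg_j$. The Gaussian form $\sum_{a>r}p_a|y_{1,a}|^2$ has mean $\sum_{a>r}p_a$ and variance at most $p_{r+1}\leqslant1/r$. Hence (6) and (10), with $\nu=1$, give $ds_j-1=O(r^{-1/2})$ in every $L^N$. Taking $N=64\ell$ and summing over $j$ shows that $\|D\|\to0$ in probability.

Finally, $d^2S_{jj}=|T(g_j,g_j)|^2$. By (11), $\mathbb E\sum_j(dS_{jj})^2=O(r^4/d)$, so $d\max_jS_{jj}\to0$ in probability.

*Step 5: conclusion.* By (12) and Markov's inequality, there is a realisation with
$$
\|F\|=O(1),\qquad\|F^\ell\|\leqslant4K\varrho^{\ell-1}+o(1),\qquad\|D\|=o(1),\qquad d\max_jS_{jj}=o(1).
$$
For this realisation, $-dQ_{jj}=1+o(1)$ uniformly in $j$. Since $4K/\varrho\leqslant4\delta^{-3/2}$, we also have
$$
\mathbf r(F-D)\leqslant\|(F-D)^\ell\|^{1/\ell}\leqslant\varrho\,(4\delta^{-3/2})^{1/\ell}+o(1).
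$$
Given $\eta>0$, choose $\delta$ small and then $\ell$ large, so that the first term on the right is at most $\frac\theta{1+\theta}+\eta$ for all $\theta\leqslant1/2$. Then (2) and (8) give
$$
d\gamma(f)\geqslant\frac1{1+\theta}-\eta-o(1),
$$
uniformly in the coupling. As $\eta$ is arbitrary, the theorem follows. ∎

**Corollary 6.2.** *With the infimum taken over all nonzero couplings of a $d$-level system,*
$$
\lim_{d\to\infty}\ \inf\frac{\gamma_*}{\bar\gamma}=\frac23 .
$$
*For each integer $q\geqslant2$, the infimum over couplings with $\kappa\leqslant1/q$ tends to $q/(q+1)$. Moreover, there is a universal constant $c>0$ such that $c\bar\gamma\leqslant\gamma_*\leqslant\Gamma_*\leqslant\bar\gamma$ for all $d\geqslant2$ and all couplings.* □

*Proof.* The coupling (3) has $\kappa=(1-q/d)/q$ for $d\geqslant2q$. The two limits therefore follow from Theorems 4.1 and 6.1.

For the last assertion, it remains to treat each of finitely many dimensions. The dissipators with $\mathrm{Tr}R=1$ form a compact set, on which $\sup_f\gamma(f)$ is lower semicontinuous. This function is positive. Indeed, some $C_k$ is not scalar, so all off-diagonal $S_{jk}$ are positive for a generic basis, and then the right-hand side of (2) is positive. The function thus has a positive minimum. ∎

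## 7. Interconnected systems with direct energy coupling

As in [18, Section 9], let a $d_1$-level plant and a $d_2$-level controller have the total Hamiltonian
$$
H=H_1\otimes I+I\otimes H_2+H_{12},
$$
where $H_{12}$ is a combination of products of their variables. We assume that only the plant is coupled to the field. The coupling matrices are then $C_k\otimes I$. With $R_1:=\sum_kC_k^*C_k$, the interconnection has
$$
d=d_1d_2,\qquad\kappa\leqslant\frac1{d_2},\qquad
\bar\gamma=\frac{d_1d_2^2\,\mathrm{Tr}R_1}{d_1^2d_2^2-1}. \tag{13}
$$

**Theorem 7.1.** *For these interconnections, the following hold.*

*(i) Fix $d_2\geqslant2$, and let $H_1$, $H_2$, $H_{12}$ all be adjustable. Then the infimum of $\gamma_*/\bar\gamma$ over nonzero plant couplings tends to $d_2/(d_2+1)$ as $d_1\to\infty$.*

*(ii) Fix the plant, including $H_1$, and fix $\epsilon>0$. Then the suprema of $\gamma(H)$ and of $-\epsilon^{-2}\sigma(A_\epsilon)$ over $H_2$, $H_{12}$ both tend to $\mathrm{Tr}R_1/d_1$ as $d_2\to\infty$.* □

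*Proof.* The lower bound in (i) follows from Theorem 6.1 and (13). For the upper bound, couple the plant through a rank-one projection. The interconnection is then coupled through a projection of rank $d_2$, and Theorem 4.1 applies.

In (ii), the upper bounds follow from (1) and (13). Theorem 6.1 provides a basis $f$ with $\gamma(f)=(1-o(1))\bar\gamma$. We show that, after an arbitrarily small perturbation, $f$ is the eigenbasis of a nonresonant $H'$ whose partial trace over the controller vanishes. Such an $H'$ has the form $I\otimes H_2+H_{12}$.

The partial trace of $\sum_jh_jf_jf_j^*$ vanishes exactly when $h$ is orthogonal to the range of the map
$$
\xi\mapsto\big(f_j^*(\xi\otimes I)f_j\big)_{1\leqslant j\leqslant d}
$$
on Hermitian matrices of order $d_1$. Each resonance is a linear relation involving at most four of the $h_j$. All resonances can thus be avoided if the range contains no nonzero vector supported on at most four indices. This holds if the map remains injective after any four coordinates are deleted.

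For each set of four indices, injectivity is the nonvanishing of a real analytic Gram determinant. This determinant is not identically zero when $d_2\geqslant d_1^2+4$. To see this, take a basis which contains, outside the four indices, vectors $\psi_b\otimes e_b$ with $b\leqslant d_1^2$ such that the $\psi_b\psi_b^*$ span the Hermitian matrices. Suitable bases are therefore dense, and $\gamma(f)$ is continuous.

Now take $H:=H_1\otimes I+aH'$ and let $a\to\infty$. For large $a$, this Hamiltonian is nonresonant and its eigenbasis tends to $f$, so $\gamma(H)\to\gamma(f)$. For fixed $\epsilon$, apply the perturbation result of Section 3 with $T_0=-i[H',\cdot]$ and $s=1/a$. The compressions of $-i[H_1\otimes I,\cdot]$ vanish on diagonal matrices and are imaginary on the lines spanned by $f_jf_k^*$. Hence $-\epsilon^{-2}\sigma(A_\epsilon)\to\gamma(f)$ as well. ∎

For a plant coupled through a rank-two projection, no plant Hamiltonian gives a weak-coupling rate above $4/(3d_1)$. With large controllers, the rate approaches $2(1-2/d_1)/d_1$. Thus a controller with no dissipation of its own can raise the optimal weak-coupling rate by a factor arbitrarily close to $3/2$.

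## 8. An example beyond the weak-coupling formulation

Theorem 4.1 fixes $H$ before $\epsilon$ tends to zero. This restriction is necessary: one can do better by splitting pairs of levels on the scale of their linewidth.

**Theorem 8.1.** *For the coupling (3) with $q=2$, and all sufficiently large $d$ divisible by $24$,*
$$
\Gamma_*\geqslant\frac{16}{11d}>\frac4{3d}\geqslant\gamma_* .
$$
*The lower bound equals $(8/11+o(1))\bar\gamma$.* □

*Proof.* Put $N:=d/2$, $c:=6/11$ and $\omega^2:=84/121$. Choose matrices $V$, $B$ of order two with
$$
V^*V=\begin{bmatrix}1&\sqrt c\\ \sqrt c&1\end{bmatrix},\qquad
B:=\begin{bmatrix}(-1+i\omega)/2&0\\-\sqrt c&(-1-i\omega)/2\end{bmatrix}.
$$
Then $B=-ih-\frac12V^*V$ for a Hermitian $h$.

Let $U_1,\dots,U_N\in SU(2)$ represent the twelve rotations of a regular tetrahedron, each equally often. These rotations act irreducibly on traceless complex matrices, so $\frac1N\sum_jU_jVV^*U_j^*=I_2$. Hence there is a basis in which $P$ has the $2\times2$ blocks $P_{jk}=\frac1NV^*U_j^*U_kV$.

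Up to a scalar, let $H$ be block diagonal with the blocks $2^jI_2+\epsilon^2h/N$. As $\epsilon\to0$, the real parts of the eigenvalues of $N\epsilon^{-2}A_\epsilon$ converge to those of the following compressions.

On an off-diagonal block, the compression is $\xi\mapsto B\xi+\xi B^*+O(1/N)$. Its eigenvalues have real parts $-1+o(1)$.

On traceless block diagonal matrices, the compression is
$$
\xi_j\mapsto B\xi_j+\xi_jB^*+V^*U_j^*\Xi U_jV,\qquad
\Xi:=\frac1N\sum_kU_kV\xi_kV^*U_k^* .
$$
Suppose $w-1$ is one of its eigenvalues and $\mathrm{Re}\,w>0$. Solving for the $\xi_j$ shows that $\Xi\neq0$ and
$$
\Xi=\int_0^\infty{\rm e}^{(1-w)t}\,\frac1N\sum_j\big(U_jJ_tU_j^*\big)\,\Xi\,\big(U_jJ_tU_j^*\big)^*\,{\rm d}t,\qquad J_t:=V{\rm e}^{tB}V^*.
$$
By Schur's lemma, the average over $j$ multiplies scalar matrices by $\frac12\|J_t\|_{\rm F}^2$ and traceless matrices by $\frac13(|\mathrm{Tr}J_t|^2-\frac12\|J_t\|_{\rm F}^2)$. Direct calculation gives
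$$
\mathrm{Tr}J_t=2{\rm e}^{-t/2}\Big(\cos\frac{\omega t}2-\frac c\omega\sin\frac{\omega t}2\Big),
$$
$$
\|J_t\|_{\rm F}^2=\partial_t^2\|{\rm e}^{tB}\|_{\rm F}^2
=\partial_t^2\Big({\rm e}^{-t}\Big(2+\frac{2c}{\omega^2}(1-\cos\omega t)\Big)\Big).
$$
After integration, one of the following equations must hold:
$$
w=1+\frac{c(w-1)^2}{w^2+\omega^2},\qquad
3w=1+\frac{2(w-c)^2-c(w-1)^2}{w^2+\omega^2}.
$$
For our values of $c$ and $\omega$, they become
$$
(w-1)\Big(w^2-\frac6{11}w+\frac{150}{121}\Big)=0,\qquad
\Big(w-\frac3{11}\Big)\Big(w^2-\frac6{11}w+\frac{10}{11}\Big)=0 .
$$
The root $w=1$ corresponds to a scalar $\Xi$ and to $\xi_j$ all equal to the same nonzero scalar matrix. This eigenvector is not traceless, so the root is excluded. All the other roots have real part $3/11$.

Consequently, $\Gamma_*\geqslant\frac8{11N}$ for large $N$. The bound on $\gamma_*$ is Theorem 4.1. ∎

## 9. Concluding remarks

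For finite-level systems with vacuum inputs, we have found the limit of the weak-coupling design method proposed in [18]. As the dimension grows, Hamiltonian tuning guarantees two thirds of the mean relaxation rate and no larger fraction. A sufficiently large controller without field coupling recovers the trace bound of the interconnection asymptotically.

Two points remain open. We have not made the error $\eta_d$ or the constant in Corollary 6.2 explicit. For unrestricted coupling strength, the asymptotic worst-case value of $\Gamma_*/\bar\gamma$ is only known to lie between $2/3$ and $1$, and Theorem 8.1 shows that the weak-coupling upper bound does not settle it.
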